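# Maintaining the `tree` Constraint along a Search Branch in Randomized Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `tree` constraint requires a digraph with $n$ nodes and $m$ arcs to be partitioned into $L$ anti-arborescences. Fages and Lorca enforce generalized arc-consistency in $O(n+m)$ time per call, but one branch of the search may need $\Theta(m)$ calls. Maintaining their dominator tree dynamically costs $O(nm\log n)$ per branch with the best known method. We give a randomized propagator whose *total* time along a branch, that is, over any sequence of domain reductions without backtracking, is $(n+m)^{1+o(1)}$. It never removes a supported value and always detects failure. With high probability it reaches generalized arc-consistency at every call, for any domain of $L$, provided that the solver observes only the returned domains.

## 1 Introduction

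A constraint solver calls a propagator many times on domains that differ very little. The cost of a global constraint is therefore often measured down a whole branch of the search tree (see for instance [12]). The best one can hope for is that a branch costs about as much as a single call.

The `tree` constraint was introduced by Beldiceanu, Flener and Lorca [1], who enforced Generalized Arc-Consistency (GAC) in $O(nm)$ time per call. Fages and Lorca [5] lowered this to $O(n+m)$ by describing the infeasible arcs with dominators. They raised the question of an incremental algorithm, but expected little gain because dominance is a global property. Later work supports their doubt. Under arc deletions, a dominator tree can be maintained in $O(nm\log n)$ total time, and no polynomial improvement is possible unless the Online Matrix-Vector (OMv) conjecture fails [8].

We show that this barrier does not apply to the constraint itself. GAC can be maintained along a branch in $(n+m)^{1+o(1)}$ total time (Theorem 1), which is optimal up to the subpolynomial factor. The algorithm is randomized, and its only possible error, which has polynomially small probability, is to leave an unsupported arc in the domain. The solver may adapt its decisions to the returned domains, but has no other access to the random bits. The bound is amortized and does not cover backtracking.

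Section 2 fixes the notation. Section 3 reviews earlier filtering methods and the tools that we borrow. Section 4 gives the filtering conditions, the algorithm and its analysis. Section 5 concludes.

## 2 Graph Theory Definitions

Let $G=(V,A)$ be the digraph of the arcs that are still allowed, and let $N=n+m$ be its initial size. A loop marks a potential root. A *solution* selects one outgoing arc per node, so that the only circuits are loops and their number belongs to $dom(L)\subseteq[1,n]$. Enforcing an arc means deleting the other arcs with the same tail, so every domain reduction is a deletion. GAC holds when every remaining arc and every value of $L$ occurs in a solution.

A *flow graph* is a digraph, possibly with loops and parallel arcs, with a source $s$ that has no entering arc and reaches every node. A node $v$ *dominates* $u$ if every path from $s$ to $u$ contains $v$. In particular, $v$ dominates itself.

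**Definition 1.** *An arc $(u,v)$ of a flow graph is* dead *if $v$ dominates $u$.*

No simple path from $s$ uses a dead arc, so deleting dead arcs does not change dominance.

We associate with $G$ a digraph $H$ on $V\cup\{s\}$. It has an arc $(y,x)$ for every $(x,y)\in A$ with $x\ne y$, and an arc $(s,r)$ for every loop $(r,r)$. Partitions of $G$ into $\lambda$ trees correspond to spanning arborescences of $H$ rooted at $s$ of *degree* $\lambda$, that is, with $\lambda$ arcs leaving $s$. A *source component* is a strongly connected component of $H-s$ that no arc of $H-s$ enters. We write $\ell^-(H)$ for the number of source components and $\ell^+(H)$ for the number of arcs leaving $s$.

For a set $W$ of nodes with $s\notin W$, let $\mathrm{pred}(W)$ be the set of nodes outside $W$ that have an arc into $W$. In a flow graph it is nonempty whenever $W$ is.

**Definition 2.** *A* cone *with* apex *$v$ is a nonempty set $W$ with $s\notin W$ and $\mathrm{pred}(W)=\{v\}$. The graph $H[W]$ has node set $W\cup\{v\}$, source $v$, and the arcs whose head is in $W$. The* contraction *$H/W$ has the nodes outside $W$ and all other arcs, every tail in $W$ being replaced by $v$.*

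A *network* is a digraph with integer capacities $c_e\geq0$ and integer demands $b_v$ of sum zero. A flow $f$ is *feasible* if $0\le f\le c$ and the net inflow at each node $v$ is $b_v$. The *slack* $\mathrm{sl}(C)$ of a node set $C$ is the capacity entering $C$ minus $b(C)$. It is a submodular function. A feasible flow exists if and only if no slack is negative [7], and feasible flows are convex combinations of integral ones.

An arc is *full* if every feasible flow saturates it, *empty* if no feasible flow uses it, and *rigid* in either case. An arc of positive capacity is full exactly when it enters a set of slack zero, and empty exactly when it leaves one. To see this, apply the feasibility criterion after lowering its capacity by one, or after forcing one unit through it.

Arithmetic operations on polynomially bounded numbers are counted at unit cost.

## 3 Filtering the `tree` Constraint: A Survey

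### 3.1 Filtering from scratch

In our notation, Fages and Lorca [5] showed that an arc of $H$ lies in no spanning arborescence exactly when it is dead. Their propagator builds a dominator tree and tests every arc. A branch made of $n$ instantiations thus costs $O(nm)$ [5, Proposition 8]. If other constraints delete arcs one at a time, the bound becomes $O(m^2)$.

They handle $L$ with the rules of [1], which remove arcs only when $L$ is fixed to an extreme value. A little more is needed when $dom(L)$ has holes. Take three nodes $a,b,c$, each with a loop, the arcs $(b,a),(b,c),(c,b)$, and $dom(L)=\{1,3\}$. The arc $(b,c)$ survives these rules, although it forces exactly two trees.

### 3.2 Dynamic dominators

Georgiadis, Hansen, Italiano, Krinninger and Parotsidis [8] maintain the dominance relation under deletions in $O(nm\log n)$ total time. To our knowledge this is the fastest earlier route to GAC along an arbitrary branch. They also rule out total time $O((nm)^{1-\delta})$, for any fixed $\delta>0$, under the OMv conjecture. That lower bound concerns the dominator tree, or queries on arbitrary pairs of nodes. Filtering only asks about pairs joined by an arc, and our algorithm never represents the dominator tree.

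### 3.3 Dynamic flows and directed cuts

We use two deterministic results of van den Brand, Chen, Kyng, Liu, Meierhans, Probst Gutenberg and Sachdeva [2].

**Fact 1** ([2, Theorem 1.8]). *The strongly connected components of a digraph of size $N$ can be maintained explicitly under arc deletions in $N^{1+o(1)}$ total time.*

**Fact 2** ([2, Definition 5.2 and Theorem 5.4], in the form of [10, Section 2.1]). *Consider an undirected graph with positive edge weights $\omega$, a node vector $g$ of sum zero, node potentials $y$, and a threshold $\varepsilon$. Assume that its size, the weights, their inverses and $g$ are bounded by $N^{O(1)}$. For some $\alpha=N^{o(1)}$, a data structure maintains numbers $\gamma\le0<\mu$ and an implicit node set $C$ with*

$$g(C)=\gamma,\qquad \omega(\partial C)\le\mu,\qquad \frac{\gamma}{\mu}\le\frac1\alpha\min_{C'}\frac{g(C')}{\omega(\partial C')}.$$

*In amortized time $N^{o(1)}$ it can insert or delete an edge, transfer an amount of $g$ between two nodes, read a potential, or* toggle*, which adds a given $\eta\in(0,1/\mu]$ to $y$ on $C$. A toggle returns a list containing every edge whose potential difference, times its weight, has changed by at least $\varepsilon$ since the edge was inserted or last returned. Over $t$ toggles these lists have total length $tN^{o(1)}/\varepsilon$.*

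In [2], Fact 2 drives an interior point method on node potentials. Li [10] uses it to decrease a fixed energy function (see also [11]). Proposition 4 below adapts these methods to the operations that we need.

To find small cones we use a divide-and-conquer over sampled terminals. It was developed for static directed cuts by Chuzhoy, Mosenzon and Trabelsi [4], Mosenzon [13] and Quanrud [14], who calls it *shrink-wrapping*. From [14] we also take a small extra supply at each node, proportional to its in-degree, which has a precursor in [3]. Contracting single-entry regions is classical in flow analysis and in dominator algorithms [9, 6]. The work here is to keep the divide-and-conquer valid under both deletions and contractions, and to recover all dead arcs from it.

## 4 Almost-Linear Time Algorithm for a Branch

A cone splits the search for dead arcs into two independent problems, and later deletions cannot undo the split. We therefore detect small cones as they appear, hand each one to a recursive instance, and contract it. Once no small cone is left, a dead arc is either a loop or enters a node that dominates a large part of the graph. Arcs of the second kind are found by watching the dominators of a few random nodes.

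### 4.1 Feasibility and filtering conditions

The graph $H$ associated with $G$ is a flow graph if and only if every source component receives an arc from $s$. The first proposition reduces the filtering of $L$ to dead arcs. Its first sentence is due to [1].

**Proposition 1.** *If $H$ is a flow graph, the degrees of its spanning arborescences are the integers of $[\ell^-,\ell^+]$. An arc that is not dead lies in a spanning arborescence of degree $\lambda$ in each of the following cases:*

1. *$\ell^-<\lambda<\ell^+$;*
2. *$\lambda=\ell^-$ and every arc leaving $s$ enters a source component;*
3. *$\lambda=\ell^+$ and every arc leaving $s$ is the only arc entering its head.*

*Proof.* An arborescence enters every source component from $s$. Conversely, any set of arcs leaving $s$ that meets every source component extends to an arborescence, by a graph search in $H-s$ from their heads. This proves the first claim.

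Let $e=(u,v)$ be an arc that is not dead, and obtain $H_e$ by deleting the other arcs entering $v$. Since $u$ is reachable without $v$, the graph $H_e$ is a flow graph. All its arborescences contain $e$, and $\ell^+(H_e)\ge\ell^+-1$. A source component of $H_e$ that avoids $v$ is a source component of $H$, so $\ell^-(H_e)\le\ell^-+1$. The first claim applied to $H_e$ gives case 1.

In case 2, suppose that a source component of $H_e$ contains $v$. It receives an arc from $s$, so it meets a source component of $H$ and is contained in it. That component of $H$ contains $v$ and was not counted above. Hence $\ell^-(H_e)\le\ell^-$. In case 3, every arborescence has degree $\ell^+$. □

The next two propositions hold for arbitrary flow graphs.

**Proposition 2.** *Let $W$ be a cone of $H$ with apex $v$, and let $H'$ be a flow graph obtained from $H$ by deleting arcs. Then $W$ is a cone of $H'$ with apex $v$, and $H'[W]$ and $H'/W$ are flow graphs. Dominance between nodes outside $W$ is the same in $H'$ and $H'/W$. An arc is dead in $H'$ if and only if it is dead in whichever of $H'[W]$ and $H'/W$ contains it.*

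*Proof.* In $H'$, the set $\mathrm{pred}(W)$ is a nonempty subset of $\{v\}$. A simple path from $s$ enters $W$ at most once, from $v$. So the simple paths from $s$ to $x\in W$ are exactly the simple paths from $s$ to $v$, which avoid $W$, followed by simple paths of $H'[W]$ from $v$ to $x$. This proves the claims about $H'[W]$.

Replacing the nodes of $W$ by $v$ maps paths of $H'$ to walks of $H'/W$, so $H'/W$ is a flow graph. Let $w\notin W$. A path from $s$ to $u$ that avoids $w$ maps to a walk that avoids $w$, because for $w=v$ the path does not meet $W$. Conversely, a path of $H'/W$ from $s$ to the image of $u$ that avoids $w$ lifts to a walk to $u$, by inserting a path of $H'[W]$ after $v$ if necessary. This walk also avoids $w$. So $w$ dominates $u$ in $H'$ exactly when it dominates the image of $u$ in $H'/W$. □

The order of our contractions will depend on random choices. The following proposition shows that the inclusion-minimal cones still come from a short list that is independent of them.

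**Proposition 3.** *Every flow graph $H$ has a partition $\mathcal B(H)$ of its non-source nodes with the following property. In any graph obtained from $H$ by successively contracting cones, every minimal cone belongs to $\mathcal B(H)$.*

*Proof.* The function $|\mathrm{pred}(\cdot)|$ is submodular and at least one on nonempty sets. Hence two intersecting cones intersect in a cone, and distinct minimal cones $W_1,W_2$ are disjoint. They cannot each contain the apex of the other, since their union would have no predecessor. So contracting $W_1$ affects the arcs into $W_2$ at most by renaming its apex. Thus $W_2$ remains a minimal cone, and the two contractions commute.

Contract minimal cones until only $s$ remains. We show by induction on the number of nodes that the family $\mathcal B(H)$ of contracted sets does not depend on the choices. A sequence starting with $W_1$ uses

$$\{W_1\}\cup\mathcal B(H/W_1)=\{W_1,W_2\}\cup\mathcal B(H/W_1/W_2),$$

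and this expression is symmetric in $W_1$ and $W_2$.

Finally, contracting any cone $W$ amounts to contracting a sequence of minimal cones. Indeed, if $W'\subseteq W$ is a minimal cone, then $W\setminus W'$ is either empty or a cone of $H/W'$ with the same apex as $W$. □

### 4.2 Flow structures

We consider a feasible network with a distinguished node $h$, under two operations.

- `Squeeze`$(e)$ lowers $c_e$ to the least flow that $e$ carries in a feasible flow.
- `Attach` adds a node $z$ with a demand $b_z\ge0$, which is subtracted from $b_h$, and arcs $(h,z)$ of total capacity at least $b_z$. It may also add arcs $(x,z)$ with $x\neq h$. For each of them, the only arc entering $x$ must be a non-rigid arc $(h,x)$ of capacity at most $2b_x$, and $(x,z)$ gets that same capacity. The operation is required to leave rigid arcs rigid.

**Proposition 4.** *Let $Q\le N^{O(1)}$ be a known bound on the number of nodes, arcs and operations, and let capacities and demands be bounded by $N^{O(1)}$. A deterministic algorithm reports, initially and after each operation, the arcs that have become full or empty, in $QN^{o(1)}$ total time.*

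*Proof.* An arc found to be rigid is removed, and if it is full its flow is transferred to the demands of its ends. The other arcs are *live*. In this proof, demands and slacks refer to the network of live arcs.

*Energy.* We keep node potentials $y$, initially zero. For a live arc $e=(u,v)$, put $\Delta_e=y_v-y_u$ and $\xi_e=c_e\Delta_e$. Define

$$\psi(\xi)=\max(\xi,0)-\tfrac12\ln(1+|\xi|),\qquad \Phi=\sum_e\psi(\xi_e)-\sum_v b_vy_v .$$

The function $\psi$ is continuously differentiable, with $0<\psi'<1$. Let $f_e=c_e\psi'(\xi_e)$. Then $\partial\Phi/\partial y_v$ is the net inflow of $f$ at $v$ minus $b_v$. With $r_e=\min(f_e,c_e-f_e)$, direct computation gives

$$r_e=\frac{c_e}{2(1+|\xi_e|)},\qquad \frac1{r_e}=\frac2{c_e}+2|\Delta_e|,\qquad \frac{df_e}{d\Delta_e}=2r_e^2. \tag{1}$$

Put $\kappa=1/(4\alpha)$ and $\varepsilon=\kappa/32$, and let $\Lambda$ be a sufficiently large power of $N$. To *refresh* an arc, read $\Delta_e$. If $\Delta_e>\Lambda$, remove the arc as full. If $\Delta_e<-\Lambda$, remove it as empty. Otherwise store the current values as $\bar\Delta_e,\bar\xi_e,\bar f_e,\bar r_e$.

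We run Fact 2 on the live arcs with weights $\bar r_e$, where $g(v)$ is the net inflow of $\bar f$ at $v$ minus $b_v$. To keep the graph connected, we join every node to $h$ by a dummy edge of weight $1/(4\Lambda Q)$. By (1), the dummy edges together weigh no more than any live arc. An arc is refreshed when it is created, when its capacity changes, and when a toggle returns it. Between toggles we therefore have

$$\bar r_e|\Delta_e-\bar\Delta_e|\le\varepsilon,\quad\text{that is,}\quad|\xi_e-\bar\xi_e|\le2\varepsilon(1+|\bar\xi_e|). \tag{2}$$

*Centering.* Initially and after every change, we toggle with $\eta=\varepsilon/\mu$ as long as $\gamma/\mu\le-\kappa$. Throughout a toggle, $\bar r_e|\Delta_e-\bar\Delta_e|\le2\varepsilon$. By (1), this gives $|\Delta_e|\le2\Lambda$, $r_e\le2\bar r_e$ and $|f_e-\bar f_e|\le16\varepsilon\bar r_e$. The derivative of $\Phi$ along the toggle is thus at most $\gamma+16\varepsilon\mu\le-\kappa\mu/2$. Each toggle lowers $\Phi$ by at least $\varepsilon\kappa/2$.

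When centering stops, $g(C)\ge-\omega(\partial C)/4$ for all $C$. If a live arc crosses $C$, it follows that

$$g(C)\ge-\tfrac12\bar r(\partial C). \tag{3}$$

By definition of $g$, such a set satisfies

$$\mathrm{sl}(C)=\sum_{e\text{ enters }C}(c_e-\bar f_e)+\sum_{e\text{ leaves }C}\bar f_e+g(C)\ \ge\ \frac12\Big(\sum_{e\text{ enters }C}(c_e-\bar f_e)+\sum_{e\text{ leaves }C}\bar f_e\Big)>0. \tag{4}$$

So after centering no live arc is rigid.

*Squeeze.* While $e$ is live, lower $c_e$ by $\delta=\lceil(c_e-\bar f_e)/2\rceil$ and center again. The arc is removed if its capacity reaches zero, and its capacity is set to zero if it is found empty. Slacks are integers, so (4) shows that every step preserves feasibility. The final capacity is therefore the required one.

If $\bar\xi_e\le1$, then $\delta\ge c_e/8$. This happens $O(\log N)$ times per arc, and each time $\Phi$ rises by $O(\log(N\Lambda))$ at most. If $\bar\xi_e>1$, then $\delta\ge c_e/(4(1+\bar\xi_e))$, and $\xi_e\ge\bar\xi_e/2$ by (2). So $\xi_e$ drops by at least $1/16$ and stays nonnegative. As $\psi'\ge1/2$ on that range, $\Phi$ drops by at least $1/32$.

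*Attach.* Set $y_z=y_h$. The new demand and the arcs $(h,z)$ contribute nothing to $\Phi$. Consider a new arc $(x,z)$, and let $e=(h,x)$. Removing arcs that leave $x$ has not decreased $b_x$. Inequality (3) for $C=\{x\}$, before the operation, gives $\frac32\bar f_e\ge b_x\ge c_e/2$. Hence $\bar\xi_e\ge-1/2$, and $\xi_e\ge-1$ by (2). The new arc has $\xi=-\xi_e\le1$, so it adds at most one to $\Phi$.

*Accounting.* Removing an arc raises $\Phi$ by $\frac12\ln(1+|\xi_e|)=O(\log(N\Lambda))$. The energy starts at zero, and all its increases total $O(Q\log^2(N\Lambda))$. For every feasible flow $f^*$,

$$\Phi+\frac12\sum_e\ln(1+|\xi_e|)=\sum_e\big(c_e\max(\Delta_e,0)-f^*_e\Delta_e\big). \tag{5}$$

Every term on the right is nonnegative. The left side is $O(Q\log^2(N\Lambda))$, which is less than $\Lambda$ by our choice. If $f^*$ is integral, then $\Delta_e>\Lambda$ forces $f_e^*=c_e$, and $\Delta_e<-\Lambda$ forces $f_e^*=0$. By induction, every removal is correct.

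Equation (5) also gives $\Phi\ge-O(Q\log N)$. There are thus $O(\alpha^2Q\log^2N)$ toggles and capacity changes, and Fact 2 yields the time bound. □

The first application deals with the dominators of one node.

**Proposition 5.** *Let $t\neq s$ be a node of a flow graph with $M\le N$ arcs, under deletions that keep it a flow graph. The dead arcs whose head dominates $t$ can be reported as they appear, deterministically, in $MN^{o(1)}$ total time.*

*Proof.* Replace each node $v$ by an arc $(v^-,v^+)$ and each arc $(u,v)$ by $(u^+,v^-)$. Give all arcs capacity one, and require one unit of flow from $s^-$ to $t^+$. A deletion is a `Squeeze`, which reaches capacity zero because $t$ stays reachable.

An integral feasible flow consists of a simple path from $s$ to $t$ and of circuits disjoint from it. So $(v^-,v^+)$ is full exactly when $v$ dominates $t$. Suppose that it is. If $v$ dominates $u$, the path cannot enter $v$ from $u$, and $(u^+,v^-)$ is empty.

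Otherwise, take a simple path from $s$ to $u$ that avoids $v$. None of its nodes is dominated by $v$. All nodes of a simple path from $v$ to $t$ are dominated by $v$. Joining these two paths by $(u,v)$ gives a feasible flow. It therefore suffices to report an undeleted arc $(u,v)$ once $(v^-,v^+)$ is full and $(u^+,v^-)$ is empty. □

The second application tracks Hall's condition. A *Hall structure* with parameter $k\le N$ holds a bipartite multigraph of *clients* and *servers*. A client $w$ has a *need* $\nu(w)\in\{1,3\}$ and a *credit* $\sigma(w)\in[0,1)$ that is a multiple of $1/k$. Put $d(w)=\nu(w)-\sigma(w)$, and let $\Gamma(B)$ be the set of servers adjacent to a client set $B$. The structure declares some clients *marked* and some servers *closed*. It starts empty and supports four operations: adding an isolated server, adding a client with its edges, deleting an edge, and cancelling the credit of an unmarked client.

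**Proposition 6.** *Given a bound $Q\le N^{O(1)}$ on the number of edges and operations, one can deterministically maintain, in $QN^{o(1)}$ total time, a growing set $U$ of marked clients and a growing set $X$ of closed servers such that:*

- (H1) *$\Gamma(U)\subseteq X$ and $|X|\le d(U)$;*
- (H2) *$|\Gamma(B)\setminus X|>d(B)$ for every nonempty set $B$ of unmarked clients.*

*Proof.* We use Proposition 4. A server $x$ is attached with demand $k$ and an arc $(h,x)$ of capacity $2k$. A client $w$ is attached with demand $k\nu(w)$ and the following arcs:

- a credit arc $(h,w)$ of capacity $k\sigma(w)$;
- an arc $(x,w)$ of capacity $2k$ for each edge to a server $x$ that is not closed;
- a temporary arc $(h,w)$ of capacity $k\nu(w)$, which is squeezed at once.

Deleting an edge or cancelling a credit squeezes the corresponding arc, if there is one. A squeezed arc may keep a positive capacity, in which case it is full.

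All demands except that of $h$ are positive, so a proper subset of the nodes that contains $h$ has positive slack. Let $C^*$ be the union of the sets of slack zero that avoid $h$. By submodularity, $\mathrm{sl}(C^*)=0$. No operation raises the slack of a set of existing nodes that avoids $h$. Hence $C^*$ only grows, and rigid arcs stay rigid. Let $U$ and $X$ be the clients and the servers of $C^*$.

The arc $(h,x)$ is never empty, and it is full exactly when $x\in X$. So $X$ can be read from the reports, and our calls to `Attach` are legal. The arc of an undeleted edge carries at most $k$ units, so it cannot enter $C^*$. This gives $\Gamma(U)\subseteq X$.

A client outside $C^*$ receives no flow from $X$, and no squeezed arc of positive capacity enters it. As its credit is less than its need, it has an edge to a server outside $X$. So $U$ is the set of clients with no such edge, and counters suffice to maintain it.

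From $\mathrm{sl}(C^*)=0$ we get $2k|X|+k\sigma(U)\le k|X|+k\nu(U)$, which completes (H1). For (H2), put $Y=\Gamma(B)\setminus X$. The maximality of $C^*$ gives

$$0<\mathrm{sl}(C^*\cup B\cup Y)\le 2k|Y|+k\sigma(B)-k|Y|-k\nu(B)=k\big(|Y|-d(B)\big).\qquad\square$$

### 4.3 Filtering algorithm

An *instance* reports the dead arcs of a flow graph $H$ under deletions that keep it a flow graph. Let $M$ be its number of arcs at creation. If $M<4$, it recomputes the answer after each deletion.

Otherwise, let $\mathrm{vol}(w)$ be the in-degree of $w$ at creation, and let $K$ be the largest power of two not exceeding $M/2$. To *draw* a node is to choose $w$ with probability $\mathrm{vol}(w)/M$, independently of all other choices. Let $\beta$ be a large constant. The instance keeps three kinds of data.

1. It draws $\lceil\beta\ln N\rceil$ *watched* nodes and runs Proposition 5 on $H$ for each of them.
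2. It keeps a graph $\hat H$, initially $H$, in which it contracts cones. Before contracting $W$, it creates a *child instance* on $\hat H[W]$.
3. For each $k=2,4,\dots,K$, it draws $\lceil\beta(M/k)\ln N\rceil$ nodes, which form a set $T_k$. It halves $T_k$ recursively down to singletons. Each set $R$ of the resulting binary tree gets a Hall structure $S_R$ with parameter $k$.

**Admission.** To *admit* a node $w$ of $\hat H$ to $S_R$ is to add it as a *node client*. Its credit is $\mathrm{vol}(w)/k$. Its need is 3 if $w\in R$, and 1 otherwise. It has one edge to a server representing $w$ and, for each arc $(u,w)$ of $\hat H$, one edge to a server representing $u$. Missing servers are created.

All nodes $w\ne s$ with $\mathrm{vol}(w)<k$ are admitted to $S_{T_k}$ at the start. A node of $\hat H$ that is marked in $S_R$ is admitted to the structures of both halves of $R$.

**Contraction.** A Hall structure cannot merge servers, so we join them by clients with two edges, called *links*. Every $S_R$ satisfies the following invariant.

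> The links form a forest on the servers. Each of its components, called a *group*, represents one node of $\hat H$, and no node has two groups. A node client $w$ has one edge to the group of $w$, one edge to the group of $u$ for each arc $(u,w)$ of $\hat H$, and no other edge. Unmarked links have no credit.

To contract a cone $W$ with apex $v$, take a spanning arborescence of $\hat H[W]$ and process its arcs $(u,w)$ from the top down. At that point $u$ is $v$ or has been merged into $v$. Merge $w$ into $v$ as follows.

- In each structure where $w$ is a node client, keep only the edge that stands for $w$ itself and the edge of $(u,w)$. Cancel its credit if it is still unmarked. The client is now a link between the groups of $w$ and $v$.
- In each other structure that has groups for both $w$ and $v$, join them by a new link of need 1 and credit 0.
- Elsewhere, a group of $w$ simply becomes the group of $v$.

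Each new link joins two distinct groups, so the invariant holds for $\hat H/W$ at the end.

Algorithm 1 handles a deletion. At creation, an instance reports its loops and the initial output for its watched nodes, and then runs lines 5 to 10.

**Algorithm 1** Deletion of an arc $e$ in an instance

```
 1: delete e from H; report the arcs found for the watched nodes
 2: if the head of e is a node of Ĥ then
 3:     delete e from Ĥ, and its edges from the Hall structures
 4: else pass the deletion to the child instance that holds e
 5: loop
 6:     perform admissions until none is pending
 7:     if no S_R with |R| = 1 has a marked node client then stop
 8:     W ← the set of marked node clients of one such S_R
 9:     create a child instance on Ĥ[W]
10:     contract W and report the new loops of Ĥ
```

**Proposition 7.** *Between contractions, every structure $S_R$ with parameter $k$ has the following properties.*

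1. *The nodes that it has passed on for admission have total volume at most $2k|R|$.*
2. *If $|R|=1$, its marked node clients, if any, form a cone of $\hat H$ of volume at most $k$.*
3. *Let $W$ be a minimal cone of $\hat H$ that meets $R$ and has volume less than $k$. If all nodes of $W$ are admitted to $S_R$, then all are marked.*

*Proof.* An unmarked link has $d\ge1$, so by (H2) neither of its servers is closed. By (H1), both servers of a marked link are closed. Each group is therefore either *closed*, with all its servers closed and all its links marked, or *open*, with no closed server and no marked link.

Let $U_0$ be the set of marked node clients. A group has one more server than it has links, so there are $|X|-|U\setminus U_0|$ closed groups. By (H1), this number is at most $|U_0|+2|R|-\sigma(U)$. The groups of $U_0$ and of $\mathrm{pred}(U_0)$ are closed. Hence

$$|\mathrm{pred}(U_0)|+\sigma(U)\le2|R|. \tag{6}$$

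A marked client keeps its credit even if it later becomes a link, so (6) proves property 1. If $|R|=1$ and $U_0\ne\emptyset$, then $\sigma(U)>0$ and $|\mathrm{pred}(U_0)|\ge1$. Now (6) forces $|\mathrm{pred}(U_0)|=1$ and $\sigma(U_0)\le1$, which is property 2.

For property 3, suppose that $B=W\setminus U_0$ is nonempty, and let $p$ be the number of open groups adjacent to $B$. Apply (H2) to $B$ together with all links of these groups. This gives $p>|B|+2|R\cap B|-\sigma(B)$. Since $\sigma(B)<1$,

$$p\ge|B|+2|R\cap B|.$$

The clients of $W$ are adjacent to exactly $|W|+1$ groups. As $W$ meets $R$, the case $B=W$ is impossible. So $W\setminus B$ is nonempty. It is adjacent only to closed groups, hence to at most $|W|+1-p\le|W\setminus B|+1$ groups. It is therefore a cone, which contradicts the minimality of $W$. □

**Proposition 8.** *Consider a flow graph with at most $N$ arcs, under deletions that keep it a flow graph. Algorithm 1 takes $N^{1+o(1)}$ total time and reports only dead arcs. Fix a constant $a$ and a deletion sequence that is independent of the draws. If $\beta$ is large enough, then with probability at least $1-N^{-a}$ every dead arc is reported as soon as it appears.*

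*Proof.* *Soundness.* By property 2 of Proposition 7, every contracted set is a cone. Apply Proposition 2 to the successive contractions. At all times, $\hat H$ and the graphs of the children are flow graphs. Each arc of $H$ lies in exactly one of them, and it is dead there if and only if it is dead in $H$. With Proposition 5, all reports are correct.

*Time.* Admitting $w$ creates $O(\mathrm{vol}(w))$ edges and servers, and a structure never has more links than servers. So $S_{T_k}$ has total size $O(M)$. By property 1, the structures of the two halves of $R$ have total size $O(k|R|)$. One level of the binary tree therefore has size $O(k|T_k|)=O(M\log N)$.

Over all levels and all $k$, the size is $O(M\log^3N)$. By Propositions 5 and 6, and the bookkeeping of Section 4.4, an instance takes $MN^{o(1)}$ time outside its children. Each child has at most $K\le M/2$ arcs, and together they have at most $M$. The recursion has depth $O(\log N)$, and the bound follows for every outcome of the draws.

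*Completeness.* Call an instance *lucky* if the following two conditions hold for every graph $H$ in its deletion sequence.

- For each $k=2,4,\dots,K$, every member of $\mathcal B(H)$ with volume in $[k/2,k)$ meets $T_k$.
- Every node that dominates a set of volume at least $K$ dominates a watched node.

When the loop stops, no minimal cone of $\hat H$ of volume less than $k$ contains a node $t\in T_k$. Otherwise property 3, applied from $T_k$ down to $\{t\}$, would give marked node clients in $S_{\{t\}}$. By Proposition 2, $\hat H$ is obtained from the current $H$ by contracting cones. So its minimal cones belong to $\mathcal B(H)$, by Proposition 3. In a lucky instance, $\hat H$ thus has no cone of volume less than $K$.

Now take a dead arc $(u,v)$ of $\hat H$. If it is a loop, it has been reported. Otherwise, the nodes other than $v$ that $v$ dominates in $\hat H$ form a cone, whose volume is at least $K$. They are dominated by $v$ in $H$ as well. So $v$ dominates a watched node, and Proposition 5 has reported the arc. If all instances are lucky, the arcs held by children are covered by induction.

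The graph and the deletion sequence of an instance depend only on the fixed input and on the draws of its ancestors. Condition on those draws. Being lucky then means that $O(N^2)$ fixed sets are hit. Since $K>M/4$, each is missed with probability at most $N^{-\beta/4}$. There are $O(N\log N)$ instances, and a union bound completes the proof. □

**Theorem 1.** *For every constant $a$, the `tree` constraint has a randomized propagator with the following guarantees along any sequence of domain reductions without backtracking, for any domain of $L$.*

1. *Its total time, including initialization, is $(n+m)^{1+o(1)}$.*
2. *It removes no arc or value that occurs in a solution, and it fails exactly when no solution remains.*
3. *With probability at least $1-(n+m)^{-a}$, it reaches GAC at every call. The reductions may depend on the domains returned so far, but not otherwise on the random bits.*

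*Proof.* We maintain $H$, its source components and $\ell^\pm(H)$ with Fact 1. Before passing a deletion to Algorithm 1, we check that $H$ remains a flow graph, and fail if it does not. We delete the reported dead arcs, in a fixed order, and intersect $dom(L)$ with $[\ell^-,\ell^+]$. While at least three values remain, one of them lies strictly between the bounds. GAC then follows from case 1 of Proposition 1.

The first time at most two values remain, we replace $H$ by one copy $H_\lambda$ for each value $\lambda$, with its own structures. The solver's deletions are applied to every copy, and a copy is dropped if the solver removes its value. In each copy we apply the following rules until none has an effect.

- If $H_\lambda$ is not a flow graph, or $\lambda\notin[\ell^-(H_\lambda),\ell^+(H_\lambda)]$, drop the copy and remove $\lambda$. This is checked before each deletion reaches Algorithm 1.
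- Delete the dead arcs.
- If $\lambda=\ell^-(H_\lambda)$, delete the arcs from $s$ that do not enter a source component.
- If $\lambda=\ell^+(H_\lambda)$, delete for each arc $(s,r)$ the other arcs entering $r$.

These rules preserve all arborescences of degree $\lambda$. When they stop, one of the cases of Proposition 1 applies, so every arc of $H_\lambda$ lies in such an arborescence. We keep an arc in the domain as long as it belongs to some copy, and we fail when $dom(L)$ is empty. This is GAC.

At most three graphs are ever maintained, each under deletions only, so Proposition 8 gives claim 1. A missed dead arc affects neither the validity of the deletions nor the feasibility tests, which gives claim 2.

For claim 3, fix the solver's own random choices. Consider the ideal run in which Algorithm 1 is replaced by an exact oracle. It determines at most three deletion sequences, independently of our draws. By Proposition 8, applied with a larger constant, Algorithm 1 is exact on all of them with probability at least $1-N^{-a}$. In that event, induction on the deletions shows that the real run coincides with the ideal run. □

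*Remark 1.* When `tree` is the only constraint, GAC makes the search backtrack-free. With high probability, any branching heuristic that observes only the domains then reaches a solution, if one exists, with $(n+m)^{1+o(1)}$ propagation time. The corresponding bound in [5, Proposition 8] is $O(nm)$. In a general search, one can rebuild after each backtrack and pay $(n+m)^{1+o(1)}$ per leaf of the search tree.

### 4.4 Implementation details

*New nodes.* Fact 2 is used on a fixed node set. In Proposition 4, all $Q$ nodes are created at the start with their dummy edges. When a node is attached, we store an offset that makes its potential equal to that of $h$. Offsets do not affect the detection of changes.

*Contractions.* The tails of the arcs of $\hat H$ are resolved by union-find. Each arc lists its edges in the Hall structures, and each node lists the structures in which it is a client. Each node also has two dictionaries. One gives a server of its group in every structure where it has one, and the other holds its outgoing arcs by head.

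To merge $w$ into $v$, we move the entries of the dictionary with the smaller count into the other. The count is the number of entries ever created for the nodes merged so far, so each entry moves $O(\log N)$ times. Collisions in the first dictionary identify the structures that have groups for both nodes. Extracting the key $v$ from the second gives the new loops.

*Components.* Each component of $H-s$ stores its number of entering arcs and its list of arcs from $s$. When it splits, the part of largest total initial degree inherits the record, and the arcs incident to the other parts are scanned. Each arc is scanned $O(\log N)$ times. This maintains $\ell^-$, the flow graph test, and the list of non-source components that receive an arc from $s$. The rule for $\lambda=\ell^+$ is executed at most once per copy.

## 5 Conclusion

With high probability, GAC for the `tree` constraint can be maintained along a whole branch for the cost of one call to the algorithm of Fages and Lorca, up to a subpolynomial factor. This is possible because the dead arcs can be found without maintaining the dominator tree.

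The result is asymptotic. The subpolynomial factor inherited from [2] is large, and we have run no experiments. It remains open whether the same bound holds deterministically, and whether a simpler method can reach polylogarithmic overhead.
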